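# On Exact Observability Conditions for Tightly-coupled Ultrawideband-aided Inertial Localization under Partial Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An ultrawideband (UWB) radio and an inertial measurement unit (IMU) can be calibrated against each other only if their data determine the motion, the IMU biases, and the spatial and temporal offsets. Goudar proved local weak observability of this state, without the temporal offset, assuming three non-collinear anchors, a radio outside their plane, and excitation of all six IMU axes.

This report gives a necessary and sufficient condition at every state, for any known anchors and any linear subspace of excited IMU directions. The model is noise-free, with constant biases and known nonzero gravity, and two states count as distinguishable if some admissible input separates their ranges. Where the condition holds, exactly one, two or four states share the same ranges, and we list them. In particular, two anchors not on a vertical line, two excited gyroscope axes and one excited accelerometer axis make every state globally observable, temporal offset included. None of these three numbers can be lowered if every state is to be observable. In that configuration, 20 scalar ranges from one generic experiment determine a given state.

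## 1 Introduction

A tightly-coupled UWB-IMU system corrects inertial dead reckoning with distances from an onboard radio to fixed *anchors*. Its unknowns include the position of the radio relative to the IMU and the offset between their clocks. Whether these can be recovered depends on the anchors and on the motions that the vehicle can perform.

Goudar [1, Theorem 2], also in joint work with Schoellig [2], proved local weak observability of the state without the temporal offset under four sufficient conditions. There are three non-collinear anchors, the radio is outside their plane, all accelerometer axes are excited, and all gyroscope axes are excited. Some vehicles cannot meet these conditions. For example, a drag-free multirotor with its IMU at the center of mass senses specific force along one body axis only.

It is known that fewer anchors can suffice locally. Jung [3, Table 7.1] finds no unobservable direction with two fixed anchors. Michalczyk [4] reports that, under excitation in acceleration and angular velocity, two horizontally separated range targets remove the gauge freedom. Fernando [5] designs multirotor estimators that use two ranges. Sifour, Berkane and Tayebi [6] give an observer for one range, an unbiased IMU and an additional vector sensor, under persistent excitation. Global analyses exist for GPS-aided inertial navigation [7] and for range-aided nonholonomic robots [8]. Martinelli [9] studies camera-IMU systems from which some inertial sensors are removed. In our setting all six channels are measured, but some do not vary.

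The two-anchor geometry is therefore not new. Our contribution is the exact answer, both local and global, for partial excitation:

- **Theorem 1** characterizes when the temporal offset is identifiable with the rest of the state unknown.
- **Theorem 2**, the main result, characterizes local weak observability, global observability and the observability rank condition at every state. It also reveals a discrete ambiguity that no number of anchors can remove.
- **Theorem 3** shows that finitely many ranges along one generic trajectory suffice when two gyroscope axes and one accelerometer axis are excited and the two anchors are not on a vertical line.

We describe inertial motion on the Galilean group, as do Delama et al. [10] and Kelly, Kyaw and Giamou [11]. The use of symmetries to exhibit ambiguities appears in [9, 11], and the degeneracy of single-axis rotation is familiar from [12]. The main work here is to show that no other ambiguities exist, which we do with Levi's theorem and averaging over rotations.

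## 2 System Modelling

We use the model of [1] without noise. It involves two frames:

1. The **world frame** contains the gravity vector $g\neq0$ and the known positions $s_1,s_2,\dots$ of finitely many anchors, at least one. "Vertical" means parallel to $g$.
2. The **IMU frame** is fixed to the vehicle, and the radio has constant position $\ell$ in it.

### 2.1 System parameterization

The state is
$$x=(\tilde x,t_d),\qquad \tilde x=(p,v,R,b_a,b_\omega,\ell).$$
Here $p$, $v$ and $R\in SO(3)$ are the position, velocity and orientation of the IMU, and $b_a,b_\omega\in\mathbb R^3$ are its biases. The temporal offset $t_d$ lies in a given interval $(0,D)$. An orientation counts as three dimensions, so $\tilde x$ has dimension 18 and $x$ has dimension 19. We identify a trajectory with its state at time zero.

### 2.2 Gyroscope and accelerometer model

The IMU reading $u=(a_m,\omega_m)$ gives the true specific force and angular velocity through
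$$(a,\omega)=u-(b_a,b_\omega).$$

Fix a reading $\bar u$ and a linear subspace $E\subseteq\mathbb R^3\times\mathbb R^3$, the *excitation space*. Let $\mathcal U$ be a convex, relatively open neighbourhood of $\bar u$ in $\bar u+E$. It may be arbitrarily small. An *input* is a smooth function with values in $\mathcal U$. At any instant, $u\in\mathcal U$ and $\dot u\in E$ can be chosen independently.

Elements of $E$ are written $(e,w)$. Let $A$ and $W$ be the projections of $E$ on the accelerometer and gyroscope factors, and put
$$(\alpha,\beta)=\bar u-(b_a,b_\omega).$$
We often use $(\alpha,\beta)$ in place of the biases.

If selected axes are excited independently and the other readings stay constant, then $E=A\times W$. The hypothesis of [1, Theorem 2] is $E=\mathbb R^6$. A general $E$ also allows one command to move several readings together.

### 2.3 Motion model

On the IMU clock,
$$\dot p=v,\qquad \dot v=Ra-g,\qquad \dot R=R[\omega]_\times, \tag{1}$$
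and the remaining components are constant. The radio position $z=p+R\ell$ satisfies
$$\ddot z+g=R\big(a+\dot\omega\times\ell+\omega\times(\omega\times\ell)\big).$$

Call the radio *ballistic* if $\ddot z\equiv-g$ for every input. Varying first $\dot u$ and then $u$ shows that this is equivalent to
$$\alpha+\beta\times(\beta\times\ell)=0,\qquad w\times\ell=0,\quad e+w\times(\beta\times\ell)=0\quad\text{for all }(e,w)\in E. \tag{2}$$

Call a state *regular* if $\dim(W+\mathbb R\beta)\ge2$ and the radio is not ballistic. The first requirement says that the admissible angular velocities do not all lie on one axis.

### 2.4 Observation model

Let $h_i(\tau)=\|z(\tau)-s_i\|^2$. The squared range with UWB timestamp $t$ is
$$y_i(t)=h_i(t+t_d),\qquad 0\le t\le T, \tag{3}$$
where $T>0$ is arbitrary. Inputs are defined on $[0,T+D]$. The time shift in (3) is treated exactly.

## 3 Observability and Identifiability analysis

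Following [13], two states are *indistinguishable* if they give the same functions $y_i$ for every input. At a state $x$:

- the offset is *identifiable* if every state indistinguishable from $x$ has the same $t_d$;
- the system is *locally weakly observable* if no other state in some neighbourhood of $x$ is indistinguishable from $x$;
- the system is *globally observable* if no other state is indistinguishable from $x$.

Since (1) is analytic, the second definition agrees with that of [1, 13] when $t_d$ is known. These notions concern the whole family of inputs. A particular input, such as a constant one, can still be uninformative [11]. Section 3.3 treats single trajectories. The lemmas used below are proved in Appendix A.

### 3.1 Identifiability of the temporal offset

**Theorem 1.** *The offset is identifiable at $x$ if and only if at least one of the functions $y_i$ depends on the input. This holds, wherever the anchors are, under either of the following conditions:*

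- **(T1)** *$E$ contains an element $(e,0)$ with $e\neq0$;*
- **(T2)** *$x$ is regular.*

*Proof.* Suppose that two indistinguishable states have offsets differing by $\Delta>0$. For the state with the larger offset, each observed value $h_i(\tau)$ is then determined by the input on $[0,\tau-\Delta]$. By Lemma 1(b), its ranges do not depend on the input. The other state has the same measured ranges, so these do not depend on the input either.

Conversely, suppose that no $y_i$ depends on the input. By Lemma 1(b), the ranges after any forward or backward motion depend only on its total signed duration. Given $t_d'$, obtain $\tilde x'$ by running (1) from $\tilde x$ with the reading $\bar u$ for the signed time $t_d-t_d'$. Then $h_i'(t+t_d')=h_i(t+t_d)$ for every input, so the offset is not identifiable.

Assume (T1). Add $\lambda\chi(\cdot)(e,0)$ to an input, where $\chi\ge0$ is a smooth bump of integral one. This is admissible for small $\lambda$ and leaves the orientation unchanged. Hence $h_i(\tau)$ is a polynomial in $\lambda$ of degree at most two. As the support of $\chi$ shrinks to a point $\tau_c\neq\tau$, the coefficient of $\lambda^2$ satisfies
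$$\Big\|\int_0^\tau(\tau-r)\chi(r)R(r)e\,dr\Big\|^2\longrightarrow \max(\tau-\tau_c,0)^2\,\|e\|^2. \tag{4}$$
Its derivatives with respect to $\tau$ and $\tilde x$ converge as well. The limit is positive for $0<\tau_c<\tau$, so $y_i$ depends on the input.

Under (T2), Lemma 2(d) gives motions of equal signed duration with different ranges. By Lemma 1(b), $y_i$ depends on the input. ∎

By (2), condition (T2) holds whenever $\ell\ne0$ and two gyroscope axes are excited. Thus Theorem 1 strengthens the local statement [1, Theorem 1].

### 3.2 Observability of a tightly-coupled UWB-IMU system

#### 3.2.1 The observability rank condition

Let $\mathcal O(\tilde x)$ consist of the differentials of all iterated Lie derivatives of the squared ranges along the vector fields (1) with $u\in\mathcal U$. As in [1], this test omits $t_d$. The *rank condition* is $\operatorname{rank}\mathcal O=18$.

For a piecewise constant input, the final output is an entire function of the durations of the pieces. Its Taylor coefficients are these Lie derivatives, up to factorials. Piecewise constant and smooth inputs approximate each other in $L^1$. Therefore
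$$\delta\tilde x\in\ker\mathcal O\iff dh_i(\tau)[\delta\tilde x]=0\ \text{ for all inputs, all } i \text{ and all }\tau. \tag{5}$$

#### 3.2.2 Construction of indistinguishable states

Take $G,N\in O(3)$ with a common determinant $\sigma$, and take $d\in\mathbb R^3$. Call $(G,N,d)$ a *symmetry* at $x$ if
$$Gg=g,\qquad G(s_i-s_1)=s_i-s_1\quad\text{for all }i, \tag{6}$$
$$\sigma Nw=w,\qquad w\times d=0,\qquad N\big(e+w\times(\beta\times d)\big)=e\quad\text{for all }(e,w)\in E. \tag{7}$$
Thus $G$ acts on the world, $N$ changes the IMU axes, and $d$ moves the IMU within the vehicle. The *image* of $x$ is the state with $t_d'=t_d$ and
$$\begin{aligned}
p'&=s_1+G(p+Rd-s_1), & R'&=GRN^T, & \ell'&=N(\ell-d),\\
v'&=G\big(v+R(\beta\times d)\big), & \alpha'&=N\big(\alpha+\beta\times(\beta\times d)\big), & \beta'&=\sigma N\beta.
\end{aligned} \tag{8}$$

To see the role of (7), assume only (6) and apply the first line of (8) along a trajectory. The resulting motion has
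$$\omega'=\sigma N\omega,\qquad a'=N\big(a+\dot\omega\times d+\omega\times(\omega\times d)\big). \tag{9}$$
It produces the same readings, with fixed new biases, exactly when $\omega'-\omega$ and $a'-a$ are constants independent of the input.

For $\omega'-\omega$, this requirement is the first equation of (7). Independence of $a'-a$ from $\dot u$ is the second equation, which gives $\omega\times d=\beta\times d$. Independence from $u$ is then the third equation. The second line of (8) follows.

Finally, $z'-s_i=G(z-s_i)$ for all $i$. Hence **every image of $x$ is indistinguishable from $x$**.

#### 3.2.3 Proof of local and global observability

One kind of excitation needs a name. Call $E$ *coupled* if $\dim W=1$ and every $(e,0)\in E$ has $e\in W$. In that case, choose a unit vector $k\in W$ and an element $(e^*,k)\in E$. Let $e_\perp$ be the component of $e^*$ orthogonal to $k$. It does not depend on the choice of $e^*$.

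**Theorem 2.** *Let the anchors, the excitation space $E$ and the state $x$ be arbitrary.*

**(a)** *The system is locally weakly observable at $x$ if and only if:*

- **(O1)** *the anchors do not all lie on one vertical line;*
- **(O2)** *$\dim(W+\mathbb R\beta)\ge2$;*
- **(O3)** *the radio is not ballistic, that is, (2) fails; and*
- **(O4)** *$\dim(A+W)\ge2$.*

**(b)** *Under (O2) and (O3), the states indistinguishable from $x$ are exactly its images (8). Under (O1)–(O4), their number, including $x$, is $\mu_1\mu_2$, where:*

- *$\mu_1=2$ if the anchors lie in one vertical plane and, in addition, either $A=0$, or $\dim W=1$ and $A\perp W$. Otherwise $\mu_1=1$.*
- *$\mu_2=2$ if $E$ is coupled and $e_\perp\cdot\beta\neq0$. Otherwise $\mu_2=1$.*

*Thus the system is globally observable at $x$ exactly when (O1)–(O4) hold and $\mu_1=\mu_2=1$.*

**(c)** *The rank condition holds at $\tilde x$ if and only if (O1)–(O4) hold and, in case $E$ is coupled, $e_\perp\cdot\beta\ne0$.*

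*Parts (a) and (b) hold whether $t_d$ is known or unknown.*

*Proof.*

**Step I: the four conditions are necessary.** Each failure gives a curve of indistinguishable states through $x$.

- If (O1) fails, let $G$ be any rotation about the vertical, with $N=I$ and $d=0$.
- If (O2) fails, choose a unit vector $k$ with $W+\mathbb R\beta\subseteq\mathbb Rk$. Take $G=N=I$ and any $d\in\mathbb Rk$.
- If (O4) fails, choose a unit vector $k$ with $A+W\subseteq\mathbb Rk$. Let $N$ be any rotation about $k$, with $G=I$ and $d=0$.
- If (O3) fails, the radio follows the free-fall path with initial position $p+R\ell$ and initial velocity $v+R(\beta\times\ell)$. Vary $R$, and adjust $p$ and $v$ to keep these two vectors fixed. Condition (2) is unaffected.

Each curve has constant $t_d$ and can be given nonzero velocity at $x$. So local weak observability fails, and by (5) the rank condition fails too.

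**Step II: there are no other ambiguities.** Assume (O2) and (O3) from now on. By Theorem 1, a state indistinguishable from $x$ has the same offset. By Lemmas 1(a) and 3, it is an image of $x$.

Different symmetries have different images. Indeed, $\beta'$ and (7) determine the rotation $\sigma N$ on $W+\mathbb R\beta$, and hence everywhere by (O2). Then $R'$ determines $\sigma G$, the equation $Gg=g$ determines $\sigma$, and $\ell'$ determines $d$.

It remains to count the symmetries. Assume (O1) and (O4) as well.

**Step III: the choices of $G$.** By (O1) and (6), $G$ fixes a vertical plane pointwise. For $\sigma=1$ this forces $G=I$. For $\sigma=-1$ it forces the reflection in that plane, which satisfies (6) exactly when the anchors lie in one vertical plane.

**Step IV: the choices of $(N,d)$ when $\dim W\ge2$.** The first two equations of (7) give $N=\sigma I$ and $d=0$. The third always holds for $\sigma=1$. For $\sigma=-1$ it holds exactly when $A=0$. The count is therefore $\mu_1$.

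**Step V: the choices of $(N,d)$ when $\dim W=1$.** Let $W=\mathbb Rk$ with $\|k\|=1$, and let $P$ be the orthogonal projection on $k^\perp$. By (O2), $P\beta\ne0$.

The first two equations of (7) say that $d=\delta k$, that $Nk=\sigma k$, and that $N$ restricts to a rotation $N_\perp$ of $k^\perp$. Since $k\times(\beta\times k)=P\beta$, the third equation becomes
$$\sigma\,(e\cdot k)=e\cdot k,\qquad N_\perp(Pe+c\,\delta\,P\beta)=Pe\qquad\text{for all }(e,ck)\in E. \tag{10}$$
The first equation of (10) permits $\sigma=-1$ exactly when $A\perp W$. The second does not involve $\sigma$.

If $E$ is not coupled, it contains some $(e,0)$ with $Pe\ne0$. This forces $N_\perp=I$ and then $\delta=0$.

If $E$ is coupled, then $Pe=c\,e_\perp$ throughout (10), and $e_\perp\neq0$ by (O4). The equation reduces to $N_\perp(e_\perp+\delta P\beta)=e_\perp$. It has a solution $N_\perp$, necessarily unique, exactly when the two vectors have equal length, that is, when
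$$\delta\,\big(2\,e_\perp\cdot\beta+\delta\|P\beta\|^2\big)=0.$$
This equation has $\mu_2$ distinct roots.

Steps II–V prove (b). Every point of a finite set is isolated, so (a) follows from (b) and Step I.

**Step VI: the rank condition.** By (5) and Lemmas 1(a) and 3, every vector in $\ker\mathcal O$ comes from a first-order symmetry
$$G=I+\varepsilon[\theta]_\times,\qquad N=I+\varepsilon[n]_\times,\qquad d=\varepsilon d_1,\qquad \varepsilon^2=0.$$
The converse holds because the calculation in Section 3.2.2 is valid to first order. The argument of Step II shows that a nonzero triple $(\theta,n,d_1)$ gives a nonzero tangent vector.

Equation (6) and (O1) force $\theta=0$. Equation (7) becomes
$$n\times w=0,\qquad w\times d_1=0,\qquad n\times e+w\times(\beta\times d_1)=0.$$
If $\dim W\ge2$, then $n=d_1=0$. Otherwise $n=\nu k$ and $d_1=\delta k$, with
$$\nu\,k\times e+c\,\delta\,P\beta=0\qquad\text{for all }(e,ck)\in E.$$
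If $E$ is not coupled, this gives $\nu=0$ and then $\delta=0$. If $E$ is coupled, a nonzero solution exists exactly when $k\times e_\perp$ is parallel to $P\beta$. That condition is $e_\perp\cdot\beta=0$, which proves (c). ∎

**Corollary.** *The following are equivalent:*

1. *The system is locally weakly observable at every state.*
2. *The system is globally observable at every state.*
3. *The rank condition holds at every state.*
4. *Condition (O1) holds, $\dim W\ge2$ and $A\ne0$.*

*Proof.* If $\dim W\le1$, states with $\beta=0$ violate (O2). If $A=0$, states with $\alpha=\ell=0$ violate (O3). Hence each of statements 1–3 implies statement 4.

Statement 4 gives (O1), (O2) and (O4) directly. It also gives (O3), since (2) would force $\ell=0$ and then $A=0$. Moreover, $E$ is not coupled and $\mu_1=\mu_2=1$. Theorem 2 now gives statements 1–3. ∎

Three non-collinear anchors satisfy (O1), so the corollary contains the observability conclusion of [1, Theorem 2]. It places no condition on the position of the radio.

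When $E=A\times W$, condition (O4) excludes coupling, so the rank condition is equivalent to local weak observability. Assuming (O1), Theorem 2 then reads as follows.

| Excitation | Locally weakly observable | Further condition for global observability |
|---|---|---|
| $\dim W\ge2$, $A\neq0$ | always | none |
| $\dim W\ge2$, $A=0$ | iff $(\alpha,\ell)\ne(0,0)$ | anchors not in one vertical plane |
| $\dim W=1$, $A\not\subseteq W$ | iff $\beta\notin W$ | anchors not in one vertical plane, or $A\not\perp W$ |
| all other cases | never | not applicable |

With coupling, one scalar command can suffice for local weak observability. Let $\mathbf 1_x,\mathbf 1_y,\mathbf 1_z$ be the IMU axes. Take $E=\mathbb R(\mathbf 1_x,\mathbf 1_z)$ and $\ell=0$, and assume (O1).

For $\beta=\mathbf 1_x$, the rank condition holds. However, four states share the same ranges if there are two anchors, and at least two do so however many anchors are added. For $\beta=\mathbf 1_y$ and anchors not in one vertical plane, the system is globally observable although the rank condition fails.

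### 3.3 Observability from finitely many ranges

In this section $E=A\times W$, with $A\neq0$ and $\dim W\ge2$, and there are two anchors, not on one vertical line.

An *experiment* consists of an input and timestamps $0<t_1<\dots<t_n<T$. The radio alternates between the anchors and records $Y_j(x)=y_{i(j)}(t_j)$, where $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$.

With the $C^\infty$ topology on inputs, the experiments form a Baire space. A property is *generic* if it holds outside a countable union of nowhere dense sets. The use of generic inputs goes back to Sussmann [14]. The count $2\cdot19+1$ below follows Aeyels [15] and Sontag [16], and Lemma 4 adapts this type of argument to an unknown offset.

**Theorem 3.** *Under the assumptions of this section:*

**(a)** *For each fixed $x$ and a generic experiment with $n=19$, the Jacobian $dY(x)$ with respect to all 19 unknowns is invertible.*

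**(b)** *For each fixed $x$ and a generic experiment with $n=20$, the equation $Y(x')=Y(x)$ implies $x'=x$.*

**(c)** *For a generic experiment with $n=39$, the map $Y$ is injective on the whole state space.*

*Proof.* An *alternative* is either a pair of distinct states or a nonzero tangent vector to the state space. Define $F_j$ on an alternative as $Y_j(x)-Y_j(x')$ or $dY_j[\delta x]$, respectively.

Call an alternative a *yaw about $s_i$* if it comes from a rotation, or an infinitesimal rotation, of the trajectory about the vertical line through $s_i$. No alternative is a yaw about both anchors. Indeed, the orientations determine $G$, and the positions would then give $G(s_2-s_1)=s_2-s_1$, so $G=I$. The same argument applies to first order.

By Lemma 4, a generic experiment detects every member of a manifold of alternatives, provided that the usable samples outnumber its dimension. Here sample $j$ is usable if no member is a yaw about $s_{i(j)}$.

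(a) The unit tangent vectors at $x$ that are not yaws form a manifold of dimension 18, and all 19 samples are usable. Each of the four remaining unit vectors needs just one sample from the other anchor.

(b) The states not related to $x$ by a yaw form a manifold of dimension 19, and all 20 samples are usable. The remaining states $x'\ne x$ form two curves, each with ten usable samples.

(c) The pairs that are not yaws form a manifold of dimension 38, and all 39 samples are usable. The yaws about one anchor form a manifold of dimension 20. In such a pair the two radios always have equal heights, so $F_j$ does not depend on the vertical components of $p$ and $v$. Setting these components to zero leaves dimension 18, and the other anchor supplies at least 19 samples. ∎

The number in (a) is optimal, since fewer rows cannot have rank 19. We do not claim optimality in (b) or (c), and these results do not quantify sensitivity to noise.

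## Appendix A. Lemmas and their proofs

**Galilean form.** For a state $\tilde x$, define the $5\times5$ matrices
$$\xi(u)=\begin{bmatrix}[\omega]_\times&a&0\\0&0&1\\0&0&0\end{bmatrix},\qquad \Gamma=\begin{bmatrix}Q&\nu&\rho\\0&1&t\\0&0&1\end{bmatrix},\quad Q\in SO(3).$$
The matrix $\Gamma$ acts on *events* $(\zeta,\tau)\in\mathbb R^3\times\mathbb R$ by
$$\Gamma(\zeta,\tau)=(Q\zeta+\nu\tau+\rho,\ \tau+t).$$
We call $t$ its *duration*.

Let $\dot\Gamma=\Gamma\xi(u)$ with $\Gamma(0)=I$, and mark initial values by the subscript 0. The solution of (1) is $R(t)=R_0Q(t)$ and $p(t)=p_0+v_0t-\frac12gt^2+R_0\rho(t)$. Put
$$o=(\ell,0),\qquad c_i(\tau)=R_0^T\big(p_0+v_0\tau-\tfrac12g\tau^2-s_i\big),\qquad f_i(\zeta,\tau)=\|c_i(\tau)+\zeta\|^2.$$
If $\Gamma(t)o=(\zeta,t)$, then
$$z(t)-s_i=R_0\big(c_i(t)+\zeta\big),\qquad h_i(t)=f_i(\Gamma(t)o). \tag{11}$$

**Companions.** We treat pairs of states and tangent vectors together. A *companion* $\tilde x'$ of $\tilde x$ is one of the following:

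- any real state, in which case we put $\mathbb K=\mathbb R$;
- $\tilde x+\varepsilon\,\delta\tilde x$ for a tangent vector $\delta\tilde x$, in which case $\mathbb K=\mathbb R[\varepsilon]/(\varepsilon^2)$.

We call the second case *dual*. Primed objects are defined by the same formulas over $\mathbb K$, with real time and with $\|\zeta\|^2=\zeta^T\zeta$. In the dual case, $h_i'=h_i+\varepsilon\,dh_i[\delta\tilde x]$. Matrix groups over $\mathbb K$ are regarded as real Lie groups.

**The group of motions.** A *word* is a finite list of pairs $(u_j,\tau_j)\in\mathcal U\times\mathbb R$. It defines
$$\Gamma=e^{\tau_1\xi(u_1)}\cdots e^{\tau_r\xi(u_r)},$$
and likewise $\Gamma'$. Let $H$ be the group of all resulting pairs $(\Gamma,\Gamma')$. We use three standard facts.

1. A subgroup of a Lie group generated by one-parameter subgroups is the connected Lie subgroup, not necessarily closed, whose Lie algebra is generated by their generators [17]. Thus the Lie algebra $\mathfrak h$ of $H$ is generated by the pairs $(\xi(u),\xi'(u))$. In particular, $(\Gamma(t),\Gamma'(t))\in H$ for every input.
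2. A surjective homomorphism from a finite-dimensional real Lie algebra onto a semisimple one has a right inverse that is a homomorphism. This is Levi's theorem [18].
3. A homomorphism $\mathfrak{so}(3)\to\mathfrak h$ integrates to a homomorphism $SU(2)\to H$, because $SU(2)$ is simply connected [18].

Let $S:SU(2)\to SO(3)$ be the usual covering. Integrals over $SU(2)$ use Haar measure of total mass one.

**Lemma 1.** *Fix an anchor $s_i$.*

**(a)** *Suppose that $h_i=h_i'$ on a nonempty open subinterval of $(\tau_0,T+D)$, for all inputs that agree with a given input on $[0,\tau_0]$. Then*
$$f_i(\Gamma o)=f_i'(\Gamma'o')\qquad\text{for all }(\Gamma,\Gamma')\in H. \tag{12}$$

**(b)** *Let $\Delta>0$. Suppose that, for all $\tau$ in a nonempty open subinterval of $(\Delta,T+D)$, the input on $[0,\tau-\Delta]$ determines $h_i(\tau)$. Then $f_i(\Gamma o)$ depends only on the duration of the word. In particular, $h_i$ does not depend on the input.*

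*Proof.* Since $\mathcal U$ is convex, a jump between readings can be smoothed on a short interval just after the jump. Solutions converge as these intervals shrink. Hence the hypotheses extend to piecewise constant inputs and continuations.

(a) Identity (12) holds for $(\Gamma(\tau_0),\Gamma'(\tau_0))$ multiplied on the right by any word with positive $\tau_j$ and with $\tau_0+\sum\tau_j$ in the given interval. Both sides are entire in the $\tau_j$, so the identity holds for all words. The left factor belongs to $H$, which proves (12).

(b) The same continuation gives
$$f_i(\Gamma_1\Gamma_2o)=f_i(\Gamma_1\Gamma_3o)$$
for every word $\Gamma_1$ and all words $\Gamma_2,\Gamma_3$ of duration $\Delta$. For the last two words, we continue within the hyperplane $\sum\tau_j=\Delta$.

Now let $\Gamma$ and $\bar\Gamma$ be words of equal duration. Choose any $\Gamma_2$ of duration $\Delta$, and put $\Gamma_1=\Gamma\Gamma_2^{-1}$ and $\Gamma_3=\Gamma_1^{-1}\bar\Gamma$. This gives $f_i(\Gamma o)=f_i(\bar\Gamma o)$. ∎

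**Lemma 2.** *Let $\tilde x$ be regular and let $\tilde x'$ be any companion. There are affine functions $m:\mathbb R\to\mathbb R^3$ and $m':\mathbb R\to\mathbb K^3$, and a continuous homomorphism $S':SU(2)\to SO(3,\mathbb K)$, with the following properties in the coordinates $\eta=\zeta-m(\tau)$ and $\eta'=\zeta'-m'(\tau)$.*

**(a)** *For every $q\in SU(2)$, the group $H$ contains the pair*
$$K(q)(\eta,\tau)=(S(q)\eta,\tau),\qquad K'(q)(\eta',\tau)=(S'(q)\eta',\tau).$$

**(b)** *Either $S'$ is trivial, or $S'=NSN^T$ for some $N\in SO(3,\mathbb K)$. In the dual case the latter holds, with $N\equiv I$ modulo $\varepsilon$.*

**(c)** *For every real $t$, the group $H$ contains a pair whose first component is the shift $L_t(\eta,\tau)=(\eta,\tau+t)$. If $S'$ is nontrivial, the second component is the same shift.*

**(d)** *Some word $\Gamma$ takes $o$ to an event with $\eta\ne0$. For this word and each anchor, there is a $t$ such that $f_i(L_tK(q)\Gamma o)$ is not constant in $q$.*

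*Proof.* (a) Taking the rotation block of the first component defines a homomorphism $\mathfrak h\to\mathfrak{so}(3)$. By regularity, its image contains $[\omega]_\times$ for two independent vectors $\omega$, so it is surjective. Facts 2 and 3 give a homomorphism $(K,K'):SU(2)\to H$ for which $K(q)$ has rotation block $S(q)$. Let $S'(q)$ be the rotation block of $K'(q)$.

The durations of $K(q)$ and $K'(q)$ vanish, since a compact group has no nontrivial continuous homomorphism to $\mathbb R$. Define $m(\tau)$ as the spatial part of $\int K(q)(0,\tau)\,dq$. It is affine in $\tau$. By invariance of Haar measure, every $K(q)$ fixes $(m(\tau),\tau)$. Define $m'$ in the same way. This proves (a).

(b) Over $\mathbb R$, an endomorphism of the simple algebra $\mathfrak{so}(3)$ is zero or an automorphism. Every automorphism is conjugation by a rotation.

In the dual case $S'\equiv S$ modulo $\varepsilon$, so $S'(q)S(q)^T=I+\varepsilon B(q)$ with $B(q)$ skew-symmetric. Hence
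$$N=\int S'(q)S(q)^T\,dq$$
belongs to $SO(3,\mathbb K)$ and reduces to $I$. Invariance of the measure gives $S'(q)N=NS(q)$.

(c) Average the conjugates of $(\xi(\bar u),\xi'(\bar u))$ by $(K(q),K'(q))$. The result is an element $(Z,Z')\in\mathfrak h$ with time component one that commutes with all these pairs.

Our coordinate changes are Galilean transformations. So in the new coordinates, $Z$ still consists of an angular velocity, a boost, a translation and its time component. The three vectors are invariant under every $S(q)$ and therefore vanish. Thus $e^{tZ}=L_t$. The same argument applies to $Z'$ when $S'=NSN^T$.

(d) If all words gave $\eta=0$, then (11) would give $z(t)-s_i=R_0(c_i(t)+m(t))$ for every input. The radio would be ballistic, contrary to regularity. So $\Gamma o=(\eta,t_0)$ with $\eta\neq0$ for some word.

Put $C_i=c_i+m$. Then
$$f_i(L_tK(q)\Gamma o)=\|C_i(t_0+t)+S(q)\eta\|^2.$$
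Since $\ddot C_i=-R_0^Tg\ne0$, we can choose $t$ with $C_i(t_0+t)\ne0$. The right side then varies with $q$. ∎

**Lemma 3.** *Let $\tilde x$ be regular, and let a companion $\tilde x'$ satisfy (12) for every anchor. Then $\tilde x'$ is the image (8) of $\tilde x$ under a symmetry with entries in $\mathbb K$. In the dual case this symmetry reduces to $(I,I,0)$ modulo $\varepsilon$.*

*Proof.* Use the coordinates of Lemma 2. If $S'$ were trivial, (12) would make $f_i(L_tK(q)\Gamma o)$ independent of $q$, contrary to Lemma 2(d). Hence $S'=NSN^T$.

*Radio positions.* Put $C_i=c_i+m$, $C_i'=c_i'+m'$, $\gamma=R_0^Tg$ and $\gamma'=R_0'^Tg$. For an arbitrary element of $H$, write $\Gamma o=(\eta,t)$ and $\Gamma'o'=(\eta',t)$. Set
$$\hat\eta=N^T\eta',\qquad \hat C_i=N^TC_i',\qquad \hat\gamma=N^T\gamma'.$$
Multiply the element on the left by the rotations and shifts of Lemma 2, and apply (12). We obtain
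$$\|C_i(\tau)+V\eta\|^2=\|\hat C_i(\tau)+V\hat\eta\|^2\qquad\text{for all }V\in SO(3),\ \tau\in\mathbb R.$$
The mean of $V$ over $SO(3)$ is zero, so the terms that do not involve $V$ agree. Rotations span the real $3\times3$ matrices, so the remaining terms give
$$C_i(\tau)\,\eta^T=\hat C_i(\tau)\,\hat\eta^T. \tag{13}$$

Differentiating twice in $\tau$ yields $\gamma\eta^T=\hat\gamma\hat\eta^T$. Multiply on the left by $\hat\gamma^T$ and use $\|\hat\gamma\|^2=\|g\|^2$. The result is
$$\hat\eta=\kappa\eta,\qquad \kappa=\hat\gamma^T\gamma/\|g\|^2.$$
The scalar $\kappa$ does not depend on the element of $H$.

Choose an element with $\eta\ne0$. Since $\eta$ is real, (13) gives $C_i=\kappa\hat C_i$, and hence $\gamma=\kappa\hat\gamma$. Taking squared norms gives $\kappa^2=1$, so $\kappa=\pm1$ in $\mathbb K$. In the dual case $\kappa=1$, since $\hat\gamma\equiv\gamma$ modulo $\varepsilon$. Replacing $N$ by $\kappa N\in O(3,\mathbb K)$, we have
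$$\eta'=N\eta\ \text{ for every element of }H,\qquad C_i'=NC_i,\qquad\gamma'=N\gamma. \tag{14}$$

Let $G=R_0'NR_0^T$. Then $\det G=\det N$ and $Gg=g$. By (11) and (14), every input satisfies
$$z'(t)-s_i=G\big(z(t)-s_i\big). \tag{15}$$
Subtracting these equations for two anchors completes the proof of (6).

*Orientations.* Let $\Lambda(\eta,\tau)=(N\eta,\tau)$. By (14), $\Lambda\Gamma o=\Gamma'o'$ throughout $H$. Applying this to products shows that, for each $(\Gamma,\Gamma')\in H$, the maps $\Lambda\Gamma$ and $\Gamma'\Lambda$ agree on the orbit of $o$.

By Lemma 2, that orbit contains a cylinder $\{\|\eta\|=r\}\times\mathbb R$ with $r>0$. The cylinder affinely spans $\mathbb R^4$, and both maps are affine over $\mathbb R$. They therefore agree everywhere. Their spatial linear parts give $Q'=NQN^T$, and so
$$R'(t)=GR(t)N^T$$
for every input.

*The remaining components.* Define $d=\ell-N^T\ell'$. Substituting $p'=z'-R'\ell'$ in (15) gives the first line of (8) at all times. Thus (9) holds. Both motions have the same IMU readings, so $a'-a$ and $\omega'-\omega$ are fixed constants. As shown after (9), this implies (7) and the second line of (8).

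In the dual case, the definitions of $G$, $N$ and $d$ reduce to $I$, $I$ and $0$. ∎

**Lemma 4.** *In the setting of Section 3.3, let $M$ be a second countable smooth manifold of alternatives, and let $J\subseteq\{1,\dots,n\}$ have $|J|>\dim M$. Suppose that no member of $M$ is a yaw about $s_{i(j)}$ for any $j\in J$. Then, for a generic experiment, the functions $F_j$, $j\in J$, have no common zero on $M$.*

*Proof.* Experiments with polynomial inputs are dense. Fix one, with input $u$, and fix a member of $M$. Let $\tau^*$ be its offset, or the larger of its two offsets, and put $t_0=0$.

*Perturbing one sample.* We claim that for each $j\in J$ there are a number $\theta_j$ and a smooth $E$-valued function $\varphi_j$, compactly supported in
$$I_j=(t_{j-1}+\tau^*,\ t_j+\tau^*),$$
such that
$$\lambda\longmapsto F_j(u+\lambda\varphi_j,\ t_j+\lambda\theta_j)$$
has a nonzero derivative of some order $k_j\ge0$ at $\lambda=0$.

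First suppose that the two offsets differ, or that $\delta t_d\ne0$. Take $\theta_j=0$ and $\varphi_j=\chi\,(e,0)$ with $0\ne e\in A$. Concentrate $\chi$ at a point $\tau_c$ slightly below $t_j+\tau^*$. By (4), the coefficient of $\lambda^2$ tends to
$$\pm(t_j+\tau^*-\tau_c)^2\|e\|^2\qquad\text{or}\qquad 2(t_j+\tau^*-\tau_c)\,\delta t_d\,\|e\|^2,$$
respectively. Both limits are nonzero, so the claim holds with $k_j=2$.

Now suppose that the offsets agree, or that $\delta t_d=0$, and that the claim fails. Let $\varphi$ be any smooth $E$-valued function compactly supported in $I_j$. Equation (1) defines $F_j(u+\lambda\varphi,t)$ for all real $\lambda$. Since $u$ is polynomial, this function is jointly analytic in $(\lambda,t)$ when $t+t_d$ lies beyond the support of $\varphi$. Its Taylor series at $(0,t_j)$ vanishes in every direction $(1,\theta)$, so it vanishes throughout that region.

Let $\tilde u$ be any input that agrees with $u$ up to time $t_{j-1}+t_d$, and let $\tau\in I_j$. On $[0,\tau]$, the difference $\tilde u-u$ is an $L^1$ limit of such functions $\varphi$ supported before $\tau$. Taking $\lambda=1$ and passing to the limit gives $h_{i(j)}(\tau)=h'_{i(j)}(\tau)$ under $\tilde u$.

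Every state is regular in this setting, so Lemmas 1(a) and 3 apply with the single anchor $s_{i(j)}$. Since $\dim W\ge2$ and $A\ne0$, equation (7) forces $N=I$ and $d=0$. The alternative is therefore a yaw about $s_{i(j)}$. This contradiction proves the claim.

*Counting dimensions.* Let $\psi_j$ be the direction in experiment space that changes the input by $\varphi_j$ and $t_j$ by $\theta_j$. Write $\partial_j$ for differentiation along $\psi_j$. There are neighbourhoods $M_0$ of the alternative and $\mathcal V$ of the experiment on which, for all $j\in J$:

- $\partial_j^{k_j}F_j\neq0$, by continuity;
- $\partial_{j'}F_j=0$ for $j'>j$, because the support of $\varphi_{j'}$ lies strictly after $t_j+\tau^*$.

Perturb any experiment in $\mathcal V$ by $\sum_{j\in J}\lambda_j\psi_j$, with $\lambda\in\mathbb R^J$ small. At a common zero of the $F_j$ in $M_0\times\mathbb R^J$, there are integers $0\le r_j<k_j$ with
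$$\partial_j^{r_j}F_j=0,\qquad \partial_j^{r_j+1}F_j\neq0\qquad(j\in J).$$
For each choice of the $r_j$, these equations have a triangular, invertible Jacobian in $\lambda$. They therefore define a manifold of dimension $\dim M$. Since $\dim M<|J|$, its projection to $\mathbb R^J$ has measure zero. Hence the experiments with no common zero in $M_0$ are dense in $\mathcal V$.

For compact $C\subseteq M$, let $B_C$ be the set of experiments with a common zero in $C$. This set is closed. Cover $C$ by finitely many compact sets, each contained in a neighbourhood $M_0$ as above. The preceding argument shows that $B_C$ is nowhere dense near any experiment with polynomial input, and hence nowhere dense. Since $M$ is a countable union of compact sets, the lemma follows. ∎

## References

[1] A. Goudar. On observability and identifiability of tightly-coupled ultrawideband-aided inertial localization. arXiv:2107.14326, 2021.

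[2] A. Goudar and A. P. Schoellig. Online spatio-temporal calibration of tightly-coupled ultrawideband-aided inertial localization. *IROS*, 2021. arXiv:2108.00133.

[3] R. Jung. *Recursive Distributed Collaborative Aided Inertial Navigation*. Dissertation, University of Klagenfurt, 2023. arXiv:2408.12360.

[4] J. Michalczyk. *Radar-Inertial Odometry for Computationally Constrained Aerial Navigation*. arXiv:2602.04631, 2026.

[5] H. C. T. E. Fernando. *Range Assisted Inertial Navigation System for Multi-Rotor Micro Aerial Vehicles*. PhD thesis, Memorial University of Newfoundland, 2022.

[6] O. Sifour, S. Berkane and A. Tayebi. Cascaded tightly-coupled observer design for single-range-aided inertial navigation. arXiv:2512.06198, 2025.

[7] Y. Tang, Y. Wu, M. Wu, W. Wu, X. Hu and L. Shen. INS/GPS integration: global observability analysis. *IEEE Transactions on Vehicular Technology* 58, 2009.

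[8] L. Palopoli and D. Fontanelli. Global observability analysis of a nonholonomic robot using range sensors. *European Control Conference*, 2020.

[9] A. Martinelli. Observability properties and deterministic algorithms in visual-inertial structure from motion. *Foundations and Trends in Robotics* 3(3), 139–209, 2013.

[10] G. Delama, M. Scheiber, Y. Ge, T. Hamel, S. Weiss and R. Mahony. Galilean state estimation for inertial navigation systems with unknown time delay. arXiv:2605.13266, 2026.

[11] J. Kelly, P. T. Kyaw and M. Giamou. Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays. arXiv:2607.03699, 2026.

[12] Y. Yang, P. Geneva, K. Eckenhoff and G. Huang. Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration. *IEEE Robotics and Automation Letters* 4, 2019.

[13] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control* 22, 728–740, 1977.

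[14] H. J. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory* 12, 371–393, 1979.

[15] D. Aeyels. Generic observability of differentiable systems. *SIAM Journal on Control and Optimization* 19, 595–603, 1981.

[16] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 553–583, 2002.

[17] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations* 12, 313–329, 1972.

[18] J.-P. Serre. *Lie Algebras and Lie Groups*. Lecture Notes in Mathematics 1500, Springer, 1992.
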